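# The Worst-Case Cost of Stage Staggering in Tandem Systems with I.I.D. Service Times

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A visit itinerary gives every patient an appointment at every station of a tandem clinic. The stage-staggering policy of Liu, Wan and Wang (2024) chooses only the arrival times of the patients and the opening times of the stations. We ask how much can be lost by this simplification. **Methodology/results:** We consider $N$ stations with independent and identically distributed service times of finite support, common cost rates, and no closing times. Regular idling costs at least as much as regular waiting, recoverable idling has positive cost, and the session is not too short. We determine the worst-case ratio of the policy's cost to the optimal cost, up to absolute constants, as a function of $N$ and all four waiting and idling rates. The upper bound holds for every such service time distribution. Three families of examples show that no choice of arrival and opening times improves its order. **Managerial implications:** In this setting, the two kinds of announced delay have very different value. If recoverable idling costs a fixed fraction of regular idling, then even free leisure waiting creates a worst-case loss of order only $(\log N)^{1/4}$. As recoverable idling becomes free, the worst-case loss grows without bound already at two stations.

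*Key words:* appointment scheduling, tandem systems, worst-case analysis, last passage percolation

## 1. Introduction

A clinic with several stages of service must decide how much of each visit to plan in advance. It can tell patients only when to arrive, or it can also announce a time for every later stage. The second option has value because a delay that is known in advance is easier to use than one that is not.

Liu, Wan and Wang (2024), henceforth LWW, model this choice. Patient waiting costs $C_W$ per unit of time, or $C_L\le C_W$ if it precedes an announced appointment (*leisure* waiting). Provider idling costs $C_I$, or $C_R\le C_I$ if it precedes an announced appointment (*recoverable* idling). The resulting problem is nonconvex. LWW therefore propose the *stage-staggering* policy, which ignores both discounts and solves a linear program.

Their Proposition 7 bounds the loss of this policy by an additive term proportional to the length of the working day. That bound does not scale with the optimal cost. An immediate relative bound is $\max\{\rho_W,\rho_I\}$, where $\rho_W=C_W/C_L$ and $\rho_I=C_I/C_R$. It is infinite when leisure waiting is free, which is one of the two main service environments in their case study.

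We determine how far these guarantees can be improved for i.i.d. service times. Suppose that $C_W\le C_I$ and $C_R>0$, that there are no closing times, and that at least $N\lceil C_I/C_W\rceil$ patients are scheduled. Let $\rho_-$ and $\rho_+$ be the smaller and the larger of $\rho_W$ and $\rho_I$. We prove that the worst-case ratio is within absolute constant factors of

$$
\Phi=\frac{C_I}{C_L+C_R}+\sqrt{\rho_I}+\sqrt{\rho_-}\,\min\big\{(\log N)^{1/4},\sqrt{\rho_+}\big\}. \tag{1}
$$

Each term has its own cause. The first comes from occasional short services, the second from rare long services, and the third from long services of many different sizes whose effects accumulate along the line. The upper bound shows that no other distribution, however skewed, is worse by more than a constant factor.

Section 2 reviews related work. Section 3 presents the model and the main result, and Section 4 collects estimates for lattice paths. Section 5 gives the guarantee, Section 6 gives the matching examples, and Section 7 concludes. Proofs are in the Appendix.

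## 2. Literature Review

For one station and a fixed patient order, Denton and Gupta (2003) give a stochastic linear program, and Begen and Queyranne (2011) establish discrete convexity. Guarantees for simple single-station rules include those of Zhou et al. (2021) for equal spacing and de Kemp et al. (2021) for sequencing by variance. Kuiper and Mandjes (2015) schedule arrivals to a tandem system. The closest work is LWW, to whom the model and the policy are due. We know of no earlier matching bounds on the relative loss of their policy.

Our analysis uses the classical representation of queues in series by last passage percolation (Glynn and Whitt 1991, Martin 2004). For weights with inverse-square tails, Ganguly et al. (2024) use a multiscale construction to find paths of weight at least of order $n(\log n)^{3/4}/\log\log n$ in an $n\times n$ box. Baslingker et al. (2026) determine passage values up to constants and show that the mean in this case has order $n(\log n)^{3/4}$. The logarithm in (1) comes from this phenomenon. We claim no novelty for Lemmas 4 and 9, which are estimates of that kind, and prove them in the forms we need. The counting argument for Lemma 4 is also in the tradition of Leighton and Shor (1989) and Berger and Torri (2019).

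These results describe a line with no intermediate appointments. Our contribution is the comparison with the nonconvex itinerary problem. We deduce properties of the service distribution from the existence of a cheap itinerary, and we turn those properties into a staggered schedule. In the other direction, we show that intermediate appointments can remove the logarithmic factor from regular waiting and regular idling simultaneously.

## 3. The Model

Patients $k=1,\dots,K$ visit stations $n=1,\dots,N$ in order, where $N\ge2$. We call $(k,n)$ a *cell*. An *itinerary* is a real array $\boldsymbol a=(a_k^n)$ that is nondecreasing in each index and has $a_1^1=0$. Given service times $\delta_k^n$, the patient's ready time, the provider's available time, the start time and the finish time are

$$
r_k^n=\max\{a_k^n,F_k^{n-1}\},\quad v_k^n=\max\{a_k^n,F_{k-1}^n\},\quad s_k^n=\max\{r_k^n,v_k^n\},\quad F_k^n=s_k^n+\delta_k^n,
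$$

where $F_k^0=F_0^n=-\infty$. Each cell incurs four costs.

| Component | Duration | Rate |
|---|---|---|
| Regular waiting | $s_k^n-r_k^n$ | $C_W$ |
| Leisure waiting ($n\ge2$) | $r_k^n-F_k^{n-1}$ | $C_L$ |
| Regular idling | $s_k^n-v_k^n$ | $C_I$ |
| Recoverable idling ($k\ge2$) | $v_k^n-F_{k-1}^n$ | $C_R$ |

Let $\Gamma(\boldsymbol a)$ be the expected total cost and $\Gamma^*$ its minimum. Expectations are exact, so sampling error plays no role. We assume the following throughout.

* **(A1)** The $\delta_k^n$ are independent copies of a variable $\delta$ with finite support in the nonnegative integers.
* **(A2)** The rates satisfy $0\le C_L\le C_W\le C_I$, $C_W>0$ and $0<C_R\le C_I$.
* **(A3)** There are no closing times, and hence no overtime. Moreover $K\ge BN$, where $B=\lceil C_I/C_W\rceil$.

Write $\mu=\mathbb E\delta$ and $X=\delta-\mu$, and put $\rho_W=\infty$ if $C_L=0$. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. Logarithms are natural.

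An itinerary is *staggered* if $a_k^n=\max\{a_k^1,a_1^n\}$ for all $k,n$. Raising $C_L$ to $C_W$ and $C_R$ to $C_I$ changes the cost to

$$
\Gamma_R(\boldsymbol a)=C_W\sum_k\big(\mathbb Es_k^N-a_k^1-(N-1)\mu\big)+C_I\sum_n\big(\mathbb Es_K^n-a_1^n-(K-1)\mu\big). \tag{2}
$$

Clearly $\Gamma\le\Gamma_R$, and $\Gamma_R\le\rho_+\Gamma$ when $C_L>0$. Lowering each $a_k^n$ to $\max\{a_k^1,a_1^n\}$ cannot increase (2), so $\Gamma_R$ has a staggered minimizer (LWW, Proposition 6). The stage-staggering policy uses any such minimizer, denoted by $\boldsymbol a_R^*$.

**Theorem 1.** *There is an absolute constant $C$ such that the following statements hold under* (A1)–(A3), *for every $N\ge2$ and all cost rates.*

1. *For every $K\ge BN$ and every service time distribution, $\Gamma(\boldsymbol a_R^*)\le C\,\Phi\,\Gamma^*$.*
2. *For every $K$ that is sufficiently large in terms of $N$ and the rates, there is a service time distribution under which every staggered itinerary has positive cost and satisfies $\Gamma(\boldsymbol a)\ge\Phi\,\Gamma^*/C$.*

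Part 1 is Proposition 1 below. Part 2 follows from whichever of Propositions 2–4 corresponds to the largest term of (1). Substitution in (1) isolates the effect of each discount.

**Corollary 1.** *Under* (A1)–(A3), *the supremum of $\Gamma(\boldsymbol a_R^*)/\Gamma^*$ over $K$ and over distributions with $\Gamma^*>0$ has the following orders.*

1. *If $C_R\ge C_I/4$, it has order $\min\{(\log N)^{1/4},\sqrt{C_W/C_L}\}$.*
2. *If $C_L=C_W$, it has order $C_I/(C_W+C_R)+\sqrt{C_I/C_R}$, whatever the value of $N$.*

**Remark 1.** The stations cannot be allowed arbitrary different distributions. Take $N=2$, $\delta_k^1=1$, $\delta_k^2=2$ and $C_L=0$. The itinerary $a_k^1=k-1$, $a_k^2=2k-1$ costs nothing. A staggered itinerary of zero cost would need $a_2^1=1$. But then $r_2^2=\max\{a_1^2,2\}<F_1^2$, so patient 2 incurs regular waiting.

### 3.1. Structural Properties

LWW use integer appointment times. As in their Remark 1, this makes no difference.

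**Lemma 1.** *Every itinerary can be replaced by an integer one without increasing $\Gamma$. The replacement is staggered if the original is. The same holds for $\Gamma_R$.*

We next extract information from a cheap itinerary. Each station can be viewed as a single-server appointment system. So can each patient, whose "customers" are the providers. Call $(\theta,M)$ *$m$-attainable* if there are numbers $b_1,\dots,b_m$ for which the recursion $s_1=b_1$, $s_j=\max\{b_j,s_{j-1}+\delta_{j-1}\}$, with independent copies $\delta_j$ of $\delta$, satisfies

$$
\mathbb E\sum_{j=1}^m(s_j-b_j)\le mM,\qquad \mathbb E(s_m-s_1)-(m-1)\mu\le m\theta .
$$

**Lemma 2.**

1. *If $\Gamma(\boldsymbol a)\le\gamma NK$, then $(\gamma/C_R,\gamma/C_W)$ is $K$-attainable. If also $C_L>0$, then $(\gamma/C_L,\gamma/C_I)$ is $N$-attainable.*
2. *Let $(\theta,M)$ be $m$-attainable, with $m\ge2$ and $0<M\le m\theta$. There are functions $U,V$ of $\delta$ such that*
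$$X\le42\theta+U+V,\qquad \mathbb EU=0,\qquad \mathbb EU^2\lesssim\theta M,\qquad 0\le V\le X^+,\qquad \mathbb EV\lesssim M/m.$$
*Moreover, $U-X^+\lesssim\theta$ and $\mathbb E[X;\,X>4\theta+M]\lesssim\theta$.*

The variance of $\delta$ itself need not be small. Part 2 isolates the portion of its variability that an itinerary must pay for.

A *path* is a possibly empty sequence of cells in which each step increases one index by one. Give the cells of a box of $\kappa$ patients and $\nu$ stations independent weights distributed as $Z$. Let $G_Z(\kappa,\nu)$ be the largest total weight of a path in the box. For $Z\ge0$, a maximizing path can be taken to join opposite corners. Define

$$
\mathcal W=\mathbb E\sum_{k,n\ge2}(s_k^n-F_k^{n-1}),\qquad \mathcal I=\mathbb E\sum_{k,n\ge2}(s_k^n-F_{k-1}^n).
$$

**Lemma 3.** *Let $Z\ge0$ be a function of $\delta$ with $\mathbb E[X\mid Z]\ge Z-d$, where $d\ge0$. For every itinerary and all positive integers $\kappa\le K/2$ and $\nu\le N/2$,*

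$$
\mathbb EG_Z(\kappa,\nu)-(\kappa+\nu)d\le\frac{4(\nu\mathcal W+\kappa\mathcal I)}{NK}.
$$

Finally, the *uniform itinerary* with parameters $(H,\theta,\beta)$ is $a_k^n=(k-1)(H+\theta)+(n-1)(H+\beta)$. Expanding the recursion shows that its delays $D_k^n=s_k^n-a_k^n$ satisfy

$$
D_k^n=\max_{\pi:(k',n')\to(k,n)}\Big\{\sum_{(i,j)\in\pi\setminus\{(k,n)\}}(\delta_i^j-H)-\theta(k-k')-\beta(n-n')\Big\}, \tag{3}
$$

where the maximum is over all paths ending at $(k,n)$.

## 4. Estimates for Paths

All weights in this section have finite support. For $Z\ge0$, put

$$
\|Z\|_*=\Big(\sum_{h\in\mathbb Z}\big(2^h\,\mathbb P(Z>2^h)^{1/2}\big)^{4/3}\Big)^{3/4}.
$$

**Lemma 4.** *For $Z\ge0$ and every integer $q\ge1$, $\ \mathbb EG_Z(q,q)\lesssim q\min\{\|Z\|_*,\ (\log 2q)^{1/4}\|Z\|_2\}$.*

Let $U^{[b]}$ denote the maximum of $b$ independent copies of $U^+$.

**Lemma 5.** *Let $\kappa,\nu,b,q,j$ be positive integers. Let $G=G_U(\kappa,\nu)$, and let $U_{\max}$ be the largest value of $U^+$ in the box.*

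1. *$\operatorname{Var}G\le\kappa\nu\,\mathbb EU^2$. If $0\le U\le y$, then also $\operatorname{Var}G\le y\,\mathbb EG$.*
2. *For $x\ge0$, $\ \mathbb P(G>jx+(j-1)U_{\max})\le\mathbb P(G>x)^j$.*
3. *$\mathbb EG_U(q\kappa,q\nu)\le\mathbb EG_{U^{[\kappa\nu]}}(q,q)+Cq\|G\|_2$ for an absolute constant $C$.*
4. *If $U\ge0$ and $b\le\kappa\nu$, then $\mathbb EG_{U^{[b]}}(q,q)\le\mathbb EG_U(3q\kappa,3q\nu)$.*
5. *If $\mathbb EU=0$, then $\|G_U(bq,q)\|_2\lesssim q\sqrt b\,(\log 2q)^{1/4}\|U\|_2$.*

Part 2 adapts an inequality of Hoffmann-Jørgensen (1974). Parts 3 and 4 let us change the shape of a box. We need this because the regular rates lead to boxes of aspect ratio $C_I/C_W$, whereas the discounted rates lead to boxes of aspect ratio $C_R/C_L$.

## 5. Performance Guarantee

If $\rho_W<\rho_I$ and $C_L\le C_R$, the immediate bound $\rho_+$ is already at most $2\Phi$. In the other cases we split the service time into parts that can be scheduled separately.

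**Lemma 6.** *Suppose that $C_L>0$, and that $\rho_W\ge\rho_I$ or $C_L>C_R$. Let $\Gamma^*\le\gamma NK$ with $\gamma>0$. There are constants $d,y\ge0$ and functions $U,Y,V,Z$ of $\delta$, with $\mathbb EU=0$ and $Y,V,Z\ge0$, such that*

$$
X\le d+U+Y+V,\qquad U\le Z+y,\qquad \mathbb E[X\mid Z]\ge Z-d,
$$

$$
d\lesssim\frac{\gamma}{C_L+C_R},\qquad y\lesssim\frac{\gamma}{C_L+C_R}+\frac{\gamma}{C_W},\qquad \sqrt B\,\|U\|_2\lesssim\frac{\gamma\sqrt{\rho_-}}{C_W},
$$

$$
\mathbb EY\lesssim\frac{\gamma}{C_IN},\qquad \mathbb EY^2\lesssim\frac{\gamma^2}{C_WC_R},\qquad \mathbb EV\lesssim\frac{\gamma}{C_WK}.
$$

The parts $Y$ and $V$ have small means and can be summed over all stations. Only $U$ requires a path estimate.

**Lemma 7.** *In the setting of Lemma 6, $\ \|G_U(BN,N)\|_2\lesssim N\gamma\Phi/C_W$.*

Spacing the arrivals evenly, with separate allowances for $d$, $U$ and $Y$, then gives the guarantee.

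**Proposition 1.** *Under* (A1)–(A3), *$\ \Gamma(\boldsymbol a_R^*)\le\Gamma_R(\boldsymbol a_R^*)\lesssim\Phi\,\Gamma^*$.*

## 6. Worst-Case Examples

Every example has $\delta=H+Z$, where $Z\ge0$ and $H$ is a large integer. The cost of the uniform itinerary $(H,\theta,\beta)$ does not depend on $H$. A large $H$ prevents staggered itineraries from using the discounts, except for the first patient and at the first station.

**Lemma 8.** *Fix $N$, $K$, the rates, the law of $Z$ and a number $L$. If $H$ is large enough, every staggered itinerary of cost at most $L$ has, almost surely, no leisure waiting and no recoverable idling in cells with $k,n\ge2$. In particular, its cost is at least $C_W\mathcal W+C_I\mathcal I$.*

### 6.1. Two-Point Service Times

When a service ends early, a full itinerary turns the time saved into announced delay. A staggered itinerary pays regular rates for it.

**Proposition 2.** *For every $K\ge BN$, there is a two-point distribution under which every staggered itinerary has positive cost and satisfies*
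$$\Gamma(\boldsymbol a)\ge\frac{C_I}{8(C_L+C_R)}\,\Gamma^*.$$

Rare long services call for gaps between patients. A full itinerary announces these gaps to the downstream providers.

**Proposition 3.** *For every sufficiently large $K$, there is a two-point distribution under which every staggered itinerary has positive cost and satisfies $\Gamma(\boldsymbol a)\gtrsim\sqrt{\rho_I}\,\Gamma^*$.*

### 6.2. Service Times with Many Scales

For an integer $J\ge7$, put

$$
\varepsilon=\frac1{12\sqrt J},\qquad S=B\cdot256^J,\qquad \lambda_j=\frac{16^j}{\varepsilon S},\qquad y_j=4^{J-j}\quad(1\le j\le J).
$$

Take independent Poisson processes in the plane with intensities $\lambda_j$, and give each point of the $j$th process weight $y_j$. Identify cells with unit squares. Let $Z$ be the largest weight in a cell, or zero if the cell is empty. Set $\sigma^2=J\lambda_J$, so that

$$
\sigma\sqrt B=\sqrt{12}\,J^{3/4}4^{-J}. \tag{4}
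$$

**Lemma 9.** *This law satisfies $\mathbb EZ\le2\sigma^2$, $\mathbb EZ^2\le\sigma^2$ and $\|Z\|_*\lesssim\sigma J^{1/4}$. For $\nu=16^J$ and $\kappa=B\nu$,*
$$\mathbb EG_Z(\kappa,\nu)-(\kappa+\nu)\mathbb EZ\ge J4^J/24.$$

By Lemma 3, these heavy paths force waiting or idling under every itinerary. The next lemma shows that most of this time can be announced. Its probability bound has no additional factor depending on $J$.

**Lemma 10.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that $C_1\sigma^2\le\theta,\beta\le1$ and $\theta\beta\ge C_1\sigma^2\sqrt J$. For $\delta=H+Z$, the uniform itinerary $(H,\theta,\beta)$ satisfies, in every cell,*
$$\mathbb P(D_k^n>0)\lesssim\frac{\sigma^2}{\theta\beta},\qquad \mathbb ED_k^n\lesssim4^J.$$

**Proposition 4.** *For every $K\ge BN$, there is a distribution satisfying* (A1) *under which every staggered itinerary has positive cost and satisfies*
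$$\Gamma(\boldsymbol a)\gtrsim\sqrt{\rho_-}\,\min\{(\log N)^{1/4},\sqrt{\rho_+}\}\,\Gamma^*.$$

## 7. Concluding Remarks

Under (A1)–(A3), formula (1) gives the order of the largest factor that intermediate appointments can save. The linear program of LWW attains this guarantee without using $C_L$ or $C_R$. Optimizing the true cost over staggered itineraries would not improve the worst-case order.

For a bounded number of stations, $\Phi$ has order $C_I/(C_L+C_R)+\sqrt{C_I/C_R}$. In such a clinic, arbitrarily large relative savings require cheap recoverable idling. Cheap leisure waiting alone can produce them only when the line is extremely long or, as in Remark 1, when our assumptions fail.

Our constants are large and have not been optimized, so the theorem does not predict percentage savings for a particular clinic. We have not treated binding closing times, short sessions, or the case $C_W>C_I$.

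## References

Baslingker, J., D. Spivak, B. Virág. 2026. The shape function of last passage percolation up to constants. arXiv:2611.24319.

Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Mathematics of Operations Research* **36**(2) 240–257.

Berger, Q., N. Torri. 2019. Entropy-controlled last-passage percolation. *Annals of Applied Probability* **29**(3).

Boucheron, S., G. Lugosi, P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

de Kemp, M. A., M. Mandjes, N. Olver. 2021. Performance of the smallest-variance-first rule in appointment sequencing. *Operations Research* **69**(6).

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* **35**(11) 1003–1016.

Ganguly, S., V. Ginsburg, K. Nam. 2024. Last passage percolation in hierarchical environments. arXiv:2411.08018.

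Glynn, P. W., W. Whitt. 1991. Departures from many queues in series. *Annals of Applied Probability* **1**(4) 546–572.

Hoffmann-Jørgensen, J. 1974. Sums of independent Banach space valued random variables. *Studia Mathematica* **52** 159–186.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

Kuiper, A., M. Mandjes. 2015. Appointment scheduling in tandem-type service systems. *Omega* **57** 145–156.

Leighton, T., P. Shor. 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**(2) 161–187.

Liu, N., G. Wan, S. Wang. 2024. Design of patient visit itineraries in tandem systems. *Manufacturing & Service Operations Management* **26**(3) 972–991.

Martin, J. B. 2004. Limiting shape for directed percolation models. *Annals of Probability* **32**(4) 2908–2937.

Zhou, S., Y. Ding, W. T. Huh, G. Wan. 2021. Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis. *Production and Operations Management* **30**(7).

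## Appendix: Proofs of Analytical Results

We use two classical inequalities.

* **Kingman (1962).** Consider a random walk from zero whose i.i.d. increments have mean $-m<0$ and variance $v$. Its supremum has expectation at most $v/(2m)$.
* **Efron–Stein** (Boucheron et al. 2013, Theorem 3.1). If $G$ is a function of independent variables and $G_i$ does not depend on the $i$th variable, then $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.

Whenever a box extends beyond the given array, we add independent weights.

**Proof of Lemma 1:** Let $u$ be uniform on $[0,1)$. The map $x\mapsto\lfloor x+u\rfloor$ fixes zero and commutes with maxima and with the addition of integers. Applying it to all appointments therefore preserves feasibility and staggering, and applies the same map to every $r,v,s,F$. Since $\mathbb E\lfloor x+u\rfloor=x$, the cost averaged over $u$ is unchanged. □

**Proof of Lemma 2:** *Part 1.* At station $n$ we have $s_k^n=\max\{r_k^n,F_{k-1}^n\}$. The vector $(r_k^n)_k$ depends only on earlier stations. Also,

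$$
\Gamma(\boldsymbol a)\ge\sum_n\mathbb E\Big[C_W\sum_k(s_k^n-r_k^n)+C_R\Big(s_K^n-s_1^n-\sum_{k<K}\delta_k^n\Big)\Big].
$$

For some station and some realization of its ready times, the conditional expectation of the bracket is at most $\gamma K$. Both terms in the bracket are nonnegative, which proves the first claim.

For the second, use $s_k^n=\max\{v_k^n,F_k^{n-1}\}$, where $(v_k^n)_n$ depends only on earlier patients. The same argument applies to

$$
\Gamma(\boldsymbol a)\ge\sum_k\mathbb E\Big[C_I\sum_n(s_k^n-v_k^n)+C_L\Big(s_k^N-s_k^1-\sum_{n<N}\delta_k^n\Big)\Big].
$$

*Part 2.* Put $h=\lfloor m/2\rfloor\ge m/3$, $u_j=\mathbb Es_j-(j-1)\mu$ and $w_j=\mathbb E(s_j-b_j)$. The sequence $u_j$ is nondecreasing, and $u_m-u_1\le m\theta$. Let $S_i$ be the partial sums of independent copies of $X$. Expanding the recursion gives, for $j>h$,

$$
w_j\ge\mathbb E\max_{0\le i\le h}\{S_i-(b_j-b_{j-i}-i\mu)\}.
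$$

Here $b_j-b_{j-i}-i\mu\le u_j-u_{j-i}+w_{j-i}$, and the average of the right side over $h<j\le m$ is at most $2i\theta+2M$. The average of $w_j$ is at most $2M$. Convexity of the maximum therefore yields

$$
\mathbb E\max_{0\le i\le h}(S_i-2i\theta)\le4M.
$$

Hence the chain $W_0=0$, $W_{i+1}=(W_i+X_i-2\theta)^+$ satisfies $\mathbb EW_i\le4M$ for $i\le h$. Its increment from state $x$ is $\Delta_x=\max\{X-2\theta,-x\}$.

Let $\Lambda=13m\theta$. Define $\varphi(x)=x^2$ on $[0,\Lambda]$ and $\varphi(x)=2\Lambda x-\Lambda^2$ for $x>\Lambda$. The functions

$$
e(x)=\mathbb E\Delta_x+2\theta,\qquad \psi(x)=\mathbb E[\varphi(x+\Delta_x)-\varphi(x)-\varphi'(x)\Delta_x]
$$

are nonnegative. Telescope, using $\varphi(x)\le2\Lambda x$, $0\le\varphi'(x)\le2x$ and $M\le m\theta\le3h\theta$. This gives

$$
\sum_{i<h}\mathbb Ee(W_i)\le4M+2h\theta\le14h\theta,\qquad
\sum_{i<h}\mathbb E\psi(W_i)\le8\Lambda M+16h\theta M\le328h\theta M.
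$$

Thus $x/(4M)+e(x)/(14\theta)+\psi(x)/(328\theta M)$ has mean at most 3 when $x=W_i$ and $i$ is uniform on $\{0,\dots,h-1\}$. Fix a state $x$ with $x\le12M$, $e(x)\le42\theta$ and $\psi(x)\le984\theta M$, and write $\Delta=\Delta_x$.

Since $\Lambda-x\ge m\theta$, the integrand of $\psi(x)$ equals $\Delta^2$ when $\Delta\le m\theta$. By convexity, it is at least $m\theta\Delta$ otherwise. So

$$
\mathbb E[\Delta^2;\Delta\le m\theta]+m\theta\,\mathbb E[\Delta;\Delta>m\theta]\lesssim\theta M. \tag{5}
$$

Set $V=\Delta\mathbf 1\{\Delta>m\theta\}$ and $U=\Delta-V-\mathbb E(\Delta-V)$. The moment bounds follow from (5), and $X\le2\theta+\Delta\le e(x)+U+V$. We have $\Delta\le X^+$ and $-\mathbb E(\Delta-V)\le2\theta+\mathbb EV\lesssim\theta$. These give $V\le X^+$ and $U-X^+\lesssim\theta$. Finally, $X>4\theta+M$ implies $X\le2\Delta$ and $\Delta>M$, so (5) gives the last claim. □

**Proof of Lemma 3:** Put $u(k,n)=\mathbb Es_k^n-(k+n-2)\mu$. Consider a $\kappa\times\nu$ box with opposite corners $(k,n)$ and $(k',n')$. Choose, as a function of the $Z$-weights, a maximizing path $\pi$ between these corners. Since $F_{k'}^{n'}-s_k^n\ge\sum_\pi\delta$, conditioning on the $Z$-weights gives

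$$
u(k',n')-u(k,n)\ge\mathbb E\sum_\pi X\ge\mathbb EG_Z(\kappa,\nu)-(\kappa+\nu)d.
$$

The left side equals

$$
\sum_{j=n+1}^{n'}\mathbb E(s_k^j-F_k^{j-1})+\sum_{i=k+1}^{k'}\mathbb E(s_i^{n'}-F_{i-1}^{n'}).
$$

Average over the $(K-\kappa)(N-\nu)\ge NK/4$ boxes with $k,n\ge2$. Each term of $\mathcal W$ occurs at most $\nu$ times, and each term of $\mathcal I$ occurs at most $\kappa$ times. □

**Proof of Lemma 4:** Let $L=2^I$ be the least power of two that is at least $2q$. After rotating the lattice and extending the paths, it suffices to bound $\max_f\sum_{t=1}^LZ(t,f(t))$. Here $f$ ranges over walks with $f(0)=0$ and steps $\pm1$.

*Step 1: Roughness at each scale.* For $0\le i\le I$, let $f_i$ interpolate $f$ linearly at the multiples of $\ell_i=L2^{-i}$. Put $f_{-1}=0$, $g_i=f_i-f_{i-1}$ and $d_i^2=L^{-1}\int_0^L(g_i')^2$. The derivatives $g_i'$ are orthogonal, so $\sum_id_i^2=1$. Let $\varepsilon_i=\varepsilon_i(f)$ be the least integer power of two that is at least

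$$
2^{-i}+2^{i-I}+\sum_j2^{-|i-j|/2}d_j.
$$

Young's convolution inequality gives $\sum_i\varepsilon_i^2\lesssim1$. By Cauchy–Schwarz, $\varepsilon_i\le4$, so $\varepsilon_i$ has at most $i+3$ possible values.

*Step 2: Covering.* Fix $i$ and a value $\varepsilon$ of $\varepsilon_i$. Put $m=2^i$ and $u=\varepsilon\ell_i\ge1$. We construct at most $2^{10m}$ sets, each with at most $7L^2\varepsilon/m$ sites, such that every walk with $\varepsilon_i(f)=\varepsilon$ lies in one of them.

Let $z_1,\dots,z_m$ be the slopes of $f_i$, and put $z_0=0$. The absolute slopes of $g_j$ on its $2^j$ intervals sum to at most $2^jd_j$. Therefore

$$
\sum_a|z_a-z_{a-1}|\le2\sum_{j\le i}2^jd_j\le2m\varepsilon.
$$

Put $x_a=\lfloor f(a\ell_i)/u\rfloor$ and $x_{-1}=0$. It follows that $\sum_{a=1}^m|x_a-2x_{a-1}+x_{a-2}|\le4m$.

Let $e_a$ be the maximum of $|f-f_i|$ on the $a$th interval. For $j>i$, the function $g_j$ vanishes at the multiples of $2\ell_j$. Its maximum modulus on the $a$th interval is therefore at most $\sqrt{\ell_j}$ times the $L^2$ norm of $g_j'$ there. By Cauchy–Schwarz,

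$$
\sum_ae_a\le\sum_{j>i}\sqrt{\ell_jmL}\,d_j\le L\varepsilon=mu.
$$

Hence $\sum_a\lceil e_a/u\rceil\le2m$.

The second differences of $(x_a)$ and the numbers $\lceil e_a/u\rceil$ form an integer vector of length $2m$ and $\ell^1$ norm at most $6m$. There are at most $2^{2m}\binom{8m}{2m}\le2^{10m}$ such vectors. On the $a$th interval, the vector locates $f$ to within $u(1+\lceil e_a/u\rceil)$. This leaves at most $\ell_i(6um+m)\le7L^2\varepsilon/m$ sites, as required.

*Step 3: A union bound.* Write each weight as a nonincreasing function of its own uniform mark in $(0,1)$. Let $\xi_i(f)$ be the $2^i$th smallest mark on $f$, and put

$$
\Theta=\max_{f,i}\frac{4^i}{L^2\varepsilon_i(f)\xi_i(f)}.
$$

If $\Theta>x$, some set from Step 2 contains $m$ marks below $m^2/(xL^2\varepsilon)$. For a given set, this has probability at most $(7e/x)^m$. Consequently

$$
\mathbb P(\Theta>x)\le\sum_i(i+3)(7e\,2^{10}/x)^{2^i}.
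$$

Thus $\mathbb P(\Theta>x)\lesssim1/x$, and $\mathbb E\sqrt\Theta\lesssim1$.

*Step 4: Summation.* Put $p_h=\mathbb P(Z>2^h)$ and $b_h=2^h\sqrt{p_h}$. Let $n_h$ count the weights above $2^h$ on $f$. The weight of $f$ is at most $\sum_h2^hn_h$.

Group the indices $h$ according to the value of $i$ for which $2^i\le n_h<2^{i+1}$. Let $h_i$ be the largest index in a nonempty group. That group contributes at most $4\cdot2^{h_i}2^i$. Since $\xi_i(f)\le p_{h_i}$, we have $2^i\le L\sqrt{\Theta\varepsilon_ip_{h_i}}$. By Hölder's inequality and Step 1, the weight of $f$ is at most

$$
4L\sqrt\Theta\sum_ib_{h_i}\sqrt{\varepsilon_i}\lesssim L\sqrt\Theta\Big(\sum_ib_{h_i}^{4/3}\Big)^{3/4}.
$$

The $h_i$ are distinct, and there are at most $I+1$ of them. The last factor is thus at most $\|Z\|_*$. It is also at most $(I+1)^{1/4}(\sum_hb_h^2)^{1/2}$, where $\sum_hb_h^2\le\frac43\mathbb EZ^2$. Taking expectations completes the proof. □

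**Proof of Lemma 5:** *Part 1.* Setting the weight of cell $i$ to zero changes $G$ by at most $|U_i|$. If $U\ge0$, it changes $G$ only when $i$ lies on a fixed maximizing path. In that case the squared changes sum to at most $yG$. Apply the Efron–Stein inequality.

*Part 2.* Reveal the box by antidiagonals, starting from $\tau_0=0$. Let $\tau_i$ be the first index for which the antidiagonals in $(\tau_{i-1},\tau_i]$ contain a path of weight above $x$. By independence, $\mathbb P(\tau_j<\infty)\le\mathbb P(G>x)^j$. If $\tau_j=\infty$, every path splits into at most $j$ pieces of weight at most $x$ and at most $j-1$ single cells.

*Part 3.* Divide the box into $q^2$ blocks of size $\kappa\times\nu$. A path visits a path of blocks and meets each block in a subpath. It gains at most $U_{\max}+R$ in a block, where $R=(G-U_{\max})^+$. By Part 2, $\mathbb P(R>2x)\le(\|G\|_2/x)^4$, so $\|R\|_*\lesssim\|G\|_2$. Apply Lemma 4 to $R$.

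*Part 4.* Divide the larger box into blocks of size $\kappa\times\nu$. Assign to $(i,i')\in\{0,\dots,q-1\}^2$ the block with index $(2i+i',i+2i')$. The assignment is injective, and the block maxima stochastically dominate $U^{[b]}$. Each step of a path strictly increases both block indices. Hence one path in the larger box passes through the maxima of all the assigned blocks along it.

*Part 5.* By Doob's inequality, $\|G_U(b,1)\|_2\le4\sqrt b\,\|U\|_2$. Use $b\times1$ blocks and apply Lemma 4 to their values. This bounds the mean, and Part 1 bounds the variance. □

**Proof of Lemma 6:** Both pairs in Lemma 2.1 satisfy $M\le m\theta$, because $C_R\le KC_W$ and $C_L\le NC_I$. Let $(U_1,V_1)$ and $(U_2,V_2)$ be the functions that Lemma 2.2 supplies for the first and second pair.

If $\rho_W\ge\rho_I$, then $C_L\le C_R$ and $\rho_-=\rho_I$. Take $(\theta,M)=(\gamma/C_R,\gamma/C_W)$ and $(U,Y,V)=(U_1,0,V_1)$.

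If $C_L>C_R$, then $\rho_-=\rho_W$. Take $(\theta,M)=(\gamma/C_L,\gamma/C_I)$ and

$$
U=U_2,\qquad Y=\min\{V_2,\ 42\gamma/C_R+U_1^+\},\qquad V=V_1.
$$

Since $V_2\le X^+\le42\gamma/C_R+U_1^++V_1$, we have $V_2\le Y+V$. Moreover $\mathbb EY\le\mathbb EV_2\lesssim\gamma/(C_IN)$, and

$$
\mathbb EY^2\lesssim(\gamma/C_R)\,\mathbb EV_2+\mathbb EU_1^2\lesssim\gamma^2/(C_WC_R).
$$

In both cases $\theta\le2\gamma/(C_L+C_R)$, $M\le\gamma/C_W$ and $B\theta M\le2\gamma^2\rho_-/C_W^2$.

It remains to choose $Z$. Put $y_0=M+C\theta$ and $Z=X\mathbf 1\{X>y_0\}$, where $C\ge4$. Lemma 2.2 gives $\mathbb EZ\lesssim\theta$, uniformly in $C$. For a large absolute $C$, it follows that $\mathbb P(Z>0)\le\mathbb EZ/y_0\le1/2$. Hence $\mathbb E[X\mid Z]\ge Z-2\mathbb EZ$. Take $d=42\theta+2\mathbb EZ$. Finally, $X^+\le Z+y_0$ and $U-X^+\lesssim\theta$ give $U\le Z+y$ for some $y\lesssim\theta+M$. □

**Proof of Lemma 7:** Lemma 5.5 bounds the norm by a constant times $(N\gamma/C_W)\sqrt{\rho_-}(\log N)^{1/4}$. It remains to prove

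$$
\|G_U(BN,N)\|_2\lesssim NA,\qquad\text{where }A=\frac{\gamma}{C_W}\Big(\frac{C_I}{C_L+C_R}+\sqrt{\rho_W\rho_I}\Big). \tag{6}
$$

Put $t=\lceil\sqrt{\rho_+}\rceil$ and $\sigma=\|U\|_2$. Lemma 6 gives $y+t\sqrt B\sigma\lesssim A$. If $N<6t^2$, then (6) follows from Lemma 5.5. Otherwise set

$$
q=\lfloor N/(6t^2)\rfloor,\qquad \tau=\sqrt{\rho_W/\rho_I}\in[1/t,t],\qquad \kappa=\lceil tB\tau\rceil,\qquad \nu=\lceil t/\tau\rceil.
$$

Then $\kappa\nu\ge t^2B$, $3q\kappa\le K/2$ and $3q\nu\le N/2$. Also,

$$
\kappa/C_R+\nu/C_L\lesssim t\sqrt{\rho_W\rho_I}/C_W.
$$

An optimal itinerary has $C_L\mathcal W+C_R\mathcal I\le\gamma NK$. Lemma 3 therefore gives

$$
\mathbb EG_Z(3q\kappa,3q\nu)\lesssim q\gamma(\kappa/C_R+\nu/C_L)\lesssim qtA.
$$

Now apply Lemma 5.3 with blocks of size $tB\times t$. Using $U^+\le Z+y$ and Lemmas 5.4 and 5.5, we obtain

$$
g:=\mathbb EG_U(qtB,qt)\le\mathbb EG_Z(3q\kappa,3q\nu)+2qy+Cqt\sqrt B(\log2t)^{1/4}\sigma\lesssim qtA.
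$$

Cover the $BN\times N$ box by a $j\times j$ array of boxes of size $qtB\times qt$, where $j=\lceil N/(qt)\rceil$. Then $j\le12t$ and $jqt\le2N$. The path maxima $G_i\ge0$ of these boxes have mean $g$ and standard deviation at most $qt\sqrt B\sigma$. A path meets at most $2j$ boxes, so

$$
\mathbb EG_U(BN,N)\le2jg+\sum_i\mathbb E|G_i-g|\le2jg+j^2qt\sqrt B\sigma\lesssim NA.
$$

The standard deviation of $G_U(BN,N)$ is at most $N\sqrt B\sigma\lesssim NA$. This proves (6). □

**Proof of Proposition 1:** If $\rho_W<\rho_I$ and $C_L\le C_R$, use $\Gamma_R\le\rho_I\Gamma$ and $\rho_I\le2C_I/(C_L+C_R)$. The case $C_L=0$ follows from the case $C_L>0$ by taking limits. Indeed, $\Gamma_R$ does not depend on $C_L$, while $\Phi$ and the cost of each fixed itinerary are continuous in it. We may therefore apply Lemma 6 with any $\gamma>\Gamma^*/(NK)$.

Put $g=\|G_U(BN,N)\|_2$ and

$$
\eta_U=\frac{2g}{BN},\qquad \eta_Y=N\,\mathbb EY+\frac{\gamma}{\sqrt{C_IC_R}},\qquad \eta=d+\eta_U+\eta_Y.
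$$

Lemmas 6 and 7 give $C_I\eta\lesssim\gamma\Phi$. Let $\boldsymbol a$ be the uniform itinerary $(\mu,\eta,0)$. Substitute $X\le d+U+Y+V$ in (3) and maximize each contribution separately.

* The contribution of $d$, less $d(k-k')$, is at most $Nd$.
* For $U$, divide the patients into windows of length $BN$, counting backward from $k$. The windows have independent path maxima $G_1,G_2,\dots$. A path that meets $j$ windows has $k-k'\ge(j-1)BN$. Its weight, less $\eta_U(k-k')$, is at most $G_1+\sup_j\sum_{i=2}^j(G_i-2g)$. By Kingman's inequality, this has mean at most $3g/2$.
* For $Y$, use windows of one patient and sum $Y$ over all stations. Kingman's inequality bounds the expected contribution, net of $\eta_Y(k-k')$, by
$$N\,\mathbb EY+\frac{N\,\mathbb EY^2\sqrt{C_IC_R}}{2\gamma}\lesssim\frac{N\gamma\sqrt{\rho_I}}{C_W}.$$
* The sum of $V$ over all cells has mean $NK\,\mathbb EV\lesssim N\gamma/C_W$.

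Thus $\mathbb ED_k^n\lesssim N\gamma\Phi/C_W$ in every cell. By (2) and $NC_I\le KC_W$,

$$
\Gamma_R(\boldsymbol a_R^*)\le\Gamma_R(\boldsymbol a)\le C_INK\eta+2KC_W\max_{k,n}\mathbb ED_k^n\lesssim NK\gamma\Phi.
$$

Let $\gamma$ decrease to $\Gamma^*/(NK)$. □

**Proof of Lemma 8:** Let $k,n\ge2$. Leisure waiting requires $a_k^n>F_k^{n-1}\ge a_k^1$. In that case $r_k^n=a_k^n=a_1^n$, whereas $s_k^n\ge F_1^n\ge a_1^n+H$. So regular waiting in this cell is at least $H$. Symmetrically, recoverable idling forces regular idling of at least $H$. Every possible scenario has probability at least some $p_0>0$ that does not depend on $H$. It suffices to take $H>L/(C_Wp_0)$. □

In the remaining proofs, Lemma 8 is applied with $L$ equal to the lower bound being proved.

**Proof of Proposition 2:** Put $p=C_W/(2C_I)$. Let $Z=0$ with probability $p$, and $Z=1$ otherwise. Under the uniform itinerary $(H,1,1)$, we have $r=v=s=a$ in every cell. Hence $\Gamma^*\le NKp(C_L+C_R)$.

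Consider a staggered itinerary. We may assume that it is integer, by Lemma 1, and that it satisfies the conclusion of Lemma 8. A cell with $k,n\ge2$ then costs $C_I\zeta^++C_W\zeta^-$, where

$$
\zeta=F_k^{n-1}-F_{k-1}^n=z+\delta_k^{n-1}-\delta_{k-1}^n,\qquad z=s_k^{n-1}-s_{k-1}^n.
$$

The integer $z$ is independent of the pair of displayed service times. Given $z=0$, the expected cost is at least $C_Ip(1-p)\ge C_Ip/2$. Given $z\ne0$, the two service times agree with probability at least $1/2$, so the expected cost is at least $C_W/2=C_Ip$. Summing over $(K-1)(N-1)\ge NK/4$ cells gives $\Gamma(\boldsymbol a)\ge NKC_Ip/8$. □

**Proof of Proposition 3:** Let $Z=1$ with probability $p\le1/4$, and $Z=0$ otherwise. Choose $p$ so small that $C_INp\le\sqrt{pC_WC_R}$ and $\theta:=\sqrt{pC_W/C_R}\ge2Np$. Let $K\ge\max\{BN,\sqrt{C_I/(pC_W)}\}$.

Under the uniform itinerary $(H,\theta,0)$, we have $v_k^n\ge v_k^{n-1}+H$. Therefore

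$$
s_k^n-v_k^n=(F_k^{n-1}-v_k^n)^+\le s_k^{n-1}-v_k^{n-1}+Z_k^{n-1}.
$$

Since $s_k^1=v_k^1$, expected regular idling is at most $Np$ per cell. Summing $Z$ over all stations in (3) and applying Kingman's inequality gives $\mathbb ED_k^n\le Np+Np/\theta$. Patient $k$ waits at most $D_k^N$ in total, and provider $n$ idles at most $K\theta+D_K^n$. Hence

$$
\Gamma^*\le NK(C_INp+C_R\theta)+(KC_W+NC_R)(Np+Np/\theta)\lesssim NK\sqrt{pC_WC_R}.
$$

Now suppose that a staggered itinerary costs at most $\gamma NK$, where $\gamma=\epsilon\sqrt{pC_WC_I}$ and $\epsilon$ is a small absolute constant. By Lemma 8, all idling at stations $n\ge2$ is regular. The proof of Lemma 2.1, restricted to those stations, shows that $(2\gamma/C_I,2\gamma/C_W)$ is $K$-attainable.

For small $\epsilon$, Lemma 2.2 then gives $X\le1/4+U+V$. With probability $p$ we have $X\ge3/4$, and so $U\ge1/4$ or $V\ge1/4$. Thus

$$
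p\le16\,\mathbb EU^2+4\,\mathbb EV\lesssim\frac{\gamma^2}{C_WC_I}+\frac{\gamma}{C_WK}\le(\epsilon^2+\epsilon)p.
$$

This is impossible for small enough $\epsilon$. Every staggered itinerary therefore costs more than $\epsilon NK\sqrt{pC_WC_I}$. □

**Proof of Lemma 9:** We have $y_j^2\lambda_j=\lambda_J$ for every $j$. This gives $\mathbb EZ^2\le\sigma^2$ and $\mathbb EZ\le2\lambda_J\le2\sigma^2$. It also gives $\mathbb P(Z>2^h)\le2\lambda_J\min\{1,4^{-h}\}$, and this probability vanishes for $h\ge2J$. Hence $\|Z\|_*\lesssim\sqrt{\lambda_J}J^{3/4}=\sigma J^{1/4}$.

To find a heavy path, we maintain a chain of axis-parallel rectangles joined corner to corner from $(0,0)$ to $(\kappa,\nu)$. Initially the chain is the whole box, which has area $S$. Before round $j$, every rectangle will have area at least $\alpha_j=16^{-j}S$. Round $j$ has two steps.

1. For a rectangle of area $A$, cut its diagonal into $\lfloor\sqrt{A/\alpha_j}\rfloor$ equal pieces. Replace it by the rectangles spanned by these pieces. Their areas lie in $[\alpha_j,4\alpha_j]$.
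2. Give each new rectangle relative coordinates $(u,v)\in[0,1]^2$. Look for a point of the $j$th process with $1/3\le u\le2/3$ and $|u-v|\le\varepsilon$. If there is one, select one and split the rectangle at it into its lower left and upper right parts.

Each part retains at least $1/12$ of the area, so the invariant is preserved. The search region has area at least $2\varepsilon\alpha_j/3$. Conditionally on the earlier rounds, each search therefore succeeds with probability at least $1-e^{-2/3}>1/3$.

Let $P$ be the sum of the square roots of the areas. Step 1 preserves $P$. A split multiplies the corresponding term by

$$
\sqrt{uv}+\sqrt{(1-u)(1-v)}=1-\tfrac12(\sqrt u-\sqrt v)^2-\tfrac12(\sqrt{1-u}-\sqrt{1-v})^2\ge1-\varepsilon^2.
$$

So $P\ge(1-J\varepsilon^2)\sqrt S\ge\sqrt S/2$ throughout. Round $j$ thus makes at least $P/(2\sqrt{\alpha_j})\ge4^{j-1}$ searches, and it gains expected weight at least $4^J/12$.

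The selected points form an increasing sequence, so their cells lie on a path. Keeping only the heaviest point of each cell loses, over the whole box, expected weight at most

$$
S\Big(\sum_jy_j\lambda_j\Big)\Big(\sum_j\lambda_j\Big)\le2S\lambda_J^2\le288J.
$$

Also, $(\kappa+\nu)\mathbb EZ\le4\kappa\lambda_J=48\sqrt J$. The claim follows because $J4^J/12-336J\ge J4^J/24$ for $J\ge7$. □

**Proof of Lemma 10:** Put $f=\sigma^2/(\theta\beta)\le J^{-1/2}$. For $\Lambda=1,2,4,\dots$, consider the box with upper corner $(k,n)$ and sides

$$
\lfloor\Lambda/\theta\rfloor+1\le2\Lambda/\theta,\qquad \lfloor\Lambda/\beta\rfloor+1\le2\Lambda/\beta.
$$

Let $G_\Lambda$ be its path maximum.

If $D_k^n>0$, a maximizer in (3) has $Z$-weight $z\ge1$, and $z=D_k^n+\theta(k-k')+\beta(n-n')$. Choose $\Lambda$ with $\Lambda/2<z\le\Lambda$. The path lies in the corresponding box, and $D_k^n\le\Lambda$. Consequently

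$$
\mathbb P(D_k^n>0)\le\sum_\Lambda\mathbb P(G_\Lambda>\Lambda/2),\qquad \mathbb ED_k^n\le\sum_\Lambda\Lambda\,\mathbb P(G_\Lambda>\Lambda/2). \tag{7}
$$

We first bound $\mathbb EG_\Lambda$. For a box with sides $q'\ge q$, use blocks of $b=\lceil q'/q\rceil$ cells along the longer side. Since $\|Z^{[b]}\|_*\le\sqrt b\,\|Z\|_*$, Lemmas 4, 5.3 and 9 bound the mean path maximum by a constant times

$$
q\big(\sqrt b\,\|Z\|_*+\sqrt b\,\sigma+b\,\mathbb EZ\big)\lesssim\sqrt{qq'}\,\sigma J^{1/4}+q'\sigma^2.
$$

Thus $\mathbb EG_\Lambda\lesssim\Lambda(C_1^{-1/2}+C_1^{-1})$. Fix $C_1$ so large that $\mathbb EG_\Lambda\le\Lambda/20$.

Lemma 5.1 gives $\operatorname{Var}G_\Lambda\le\min\{4f\Lambda^2,4^J\Lambda\}$. By Chebyshev's inequality, $\mathbb P(G_\Lambda>\Lambda/10)\lesssim\min\{f,4^J/\Lambda\}$. Apply Lemma 5.2 with $j=3$ and $x=\Lambda/10$, and use a union bound for the largest weight:

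$$
\mathbb P(G_\Lambda>\Lambda/2)\lesssim\frac{\Lambda^2}{\theta\beta}\,\mathbb P(Z>\Lambda/10)+\min\{f,4^J/\Lambda\}^3. \tag{8}
$$

Summed over $\Lambda$, the first term is at most a constant times $\mathbb EZ^2/(\theta\beta)\le f$. The second sums to at most a constant times $(J+\log(1/f))f^3\lesssim f$, because $Jf^2\le1$. This proves the first claim.

For $\Lambda\ge10\cdot4^J$, the first term of (8) vanishes and the second is at most $(4^J/\Lambda)^3$. Bounding the other probabilities in (7) by one gives $\mathbb ED_k^n\lesssim4^J$. □

**Proof of Proposition 4:** Put $Q=\min\{\sqrt{\log N},\rho_+\}$, so that the required ratio is $\sqrt{\rho_-Q}$. Let $C_2$ be a large absolute constant. If $Q\le C_2\rho_-$, then Proposition 2 suffices, since

$$
\rho_-\le\frac{C_W+C_I}{C_L+C_R}\le\frac{2C_I}{C_L+C_R}.
$$

Assume that $Q>C_2\rho_-$, and use the law of Section 6.2 with $J=\lfloor Q^2/4\rfloor$. For large $C_2$, we have $J\ge7$ and $2\cdot16^J\le2N^{0.7}\le N$.

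*Staggered itineraries.* Let $\nu=16^J\le N/2$ and $\kappa=B\nu\le K/2$. Apply Lemmas 8, 3 and 9 with $d=\mathbb EZ$. Using $B\le2C_I/C_W$ and (4), we obtain

$$
\Gamma(\boldsymbol a)\ge\frac{C_W}{2\nu}(\nu\mathcal W+\kappa\mathcal I)\gtrsim NKC_WJ4^{-J}\gtrsim NK\sigma\sqrt{C_WC_I}\,\sqrt Q. \tag{9}
$$

*A full itinerary.* If $\rho_-=\rho_I$, put $x=\sqrt{\rho_-}$ and $x'=Q/\sqrt{\rho_-}$. Otherwise exchange these two values. In either case $xx'=Q$ and $1\le x,x'\le Q$. Since $\rho_-\le Q\le\rho_+$,

$$
\frac1x+\frac1{x'}+\frac{x}{\rho_I}+\frac{x'}{\rho_W}\le\frac4{\sqrt{\rho_-}}. \tag{10}
$$

Use the uniform itinerary $(H,\theta,\beta)$ with $\theta=C_1\sigma x/\sqrt B$ and $\beta=C_1\sigma x'\sqrt B$. By (4), $C_1Q\sigma\sqrt B\le1$ when $C_2$ is large. Hence $C_1\sigma^2\le\theta,\beta\le1$. Also $\theta\beta=C_1^2\sigma^2Q\ge C_1\sigma^2\sqrt J$, so Lemma 10 applies.

Each cell has at most $\beta$ units of leisure waiting and at most $\theta$ units of recoverable idling. For $n\ge2$,

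$$
r_k^n-a_k^n=(D_k^{n-1}+Z_k^{n-1}-\beta)^+\ge D_k^{n-1}-\beta\,\mathbf 1\{D_k^{n-1}>0\}.
$$

Telescoping, and then exchanging the roles of the two indices, gives

$$
\sum_n(s_k^n-r_k^n)\le D_k^N+\beta\sum_{n<N}\mathbf 1\{D_k^n>0\},\qquad
\sum_k(s_k^n-v_k^n)\le D_K^n+\theta\sum_{k<K}\mathbf 1\{D_k^n>0\}.
$$

By Lemma 10 and $NC_I\le KC_W$,

$$
\frac{\Gamma^*}{NK}\lesssim C_R\theta+C_L\beta+\frac{C_W\sigma^2}{\theta}+\frac{C_I\sigma^2}{\beta}+\frac{C_W4^J}{N}.
$$

By (10), the first four terms sum to at most a constant times $\sigma\sqrt{C_WC_I/\rho_-}$. The last term is at most $C_W4^{-J}$. It obeys the same bound, by (4) and $\rho_-\le Q\lesssim\sqrt J$. Comparison with (9) gives $\Gamma(\boldsymbol a)\gtrsim\sqrt{\rho_-Q}\,\Gamma^*$ for every staggered itinerary. □
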